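\documentclass[a4paper,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\id}{\mathsf{id}}
\newcommand{\one}{\mathds{1}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\pg}{P_{\mathrm{guess}}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the equivalence between divisibility\\
and complete decrease of information in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Buscemi and Datta showed that a discrete-time evolution of finite-dimensional quantum systems is divisible into channels exactly when no ensemble, possibly involving an auxiliary system, ever becomes easier to discriminate. If the outputs at each later time commute, the auxiliary system can be omitted. We give a short proof of both statements, for arbitrary and possibly non-invertible channels. The decrease of information makes one explicit linear functional positive, and any positive extension of that functional is the required intermediate channel. Beyond linear algebra, the proof uses only the finite-dimensional Hahn--Banach theorem.
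\end{abstract}

\maketitle

\section{Introduction}

In a Markov chain, the distribution at each time is obtained from the preceding one by a noisy channel. This property, called \textit{divisibility}, makes sense for quantum evolutions too. In either setting it implies that an observer who wants to identify the initial state gains nothing by measuring later rather than earlier.

Breuer, Laine, and Piilo~\cite{BLP} proposed to take such a loss of distinguishability as the definition of quantum Markovianity. Chru\'sci\'nski, Kossakowski, and Rivas~\cite{CKR} showed that a stronger form of their condition characterizes divisibility for invertible evolutions. Buscemi and Datta~\cite{BD} obtained a characterization without invertibility: a finite-dimensional evolution is divisible if and only if the guessing probability never increases, for any ensemble on the system together with an auxiliary system. For a single time-step, this is the quantum analogue of Blackwell's theorem~\cite{Blackwell} developed by Shmaya~\cite{Shmaya}, Chefles~\cite{Chefles}, and Buscemi~\cite{B12}.

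The proofs known to us build the intermediate channel out of a measurement on the earlier output. Those in Refs.~\cite{BD,B16,B16b} first establish, or quote from Ref.~\cite{BDS}, that every later measurement can be simulated by an earlier one, and then run a teleportation protocol with the simulating measurement. The most direct one, due to Jen\v{c}ov\'a~\cite{Jencova}, converts measurements into channels by an averaging formula and applies the minimax theorem to the set of channels.

Here we show that no such conversion is needed. At the later time we use one fixed orthonormal basis. At the earlier time we use only the obvious upper bound~\eqref{eq:bound} on the guessing probability. Comparing the two shows that a certain linear functional is positive, and the channel is read off from its extension. The quantum theorem then consists of Lemmas~\ref{lem:ext} and~\ref{lem:quantum}, both proved in full. The individual tools are known; our contribution is this shorter route through them.

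Section~\ref{sec:maps} fixes the setting, and Section~\ref{sec:info} contains the extension argument. Sections~\ref{sec:semi} and~\ref{sec:quantum} apply it, independently of each other, to commuting and to general outputs. Section~\ref{sec:disc} compares the proof with earlier ones and gives the sources of its ingredients.

\section{Quantum dynamical mappings and divisibility}\label{sec:maps}

All Hilbert spaces are finite dimensional, and $\sL(\sH)$ is the space of operators on $\sH$. A \textit{state} is a positive semidefinite operator of unit trace, and a \textit{channel} is a completely positive trace-preserving linear map. We write $\one$ for the identity operator and $\id$ for the identity channel. A \textit{POVM} is a finite family of operators $P^x\ge0$ with sum $\one$. An \textit{ensemble} $\mE=\{p(x);\rho^x\}_x$ is a finite family of states with prior probabilities, and $\mN(\mE):=\{p(x);\mN(\rho^x)\}_x$.

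\begin{definition}
A discrete-time \emph{dynamical mapping} is a sequence of channels $\mN^i:\sL(\sH_S)\to\sL(\sH_i)$, $i\ge0$, with $\mN^0=\id$. It is \emph{divisible} if for every $i\ge0$ there is a channel $\mC^{i+1}:\sL(\sH_i)\to\sL(\sH_{i+1})$ with
\[
\mN^{i+1}=\mC^{i+1}\circ\mN^i.
\]
\end{definition}

Composing the channels $\mC^i$ then connects any time to any later one. The dimension of $\sH_i$ may vary with $i$, and no $\mN^i$ with $i\ge1$ is assumed to be injective or surjective.

\section{Information-decreasing dynamical mappings}\label{sec:info}

The \textit{guessing probability} of an ensemble is
\[
\pg(\mE):=\max_{\text{POVMs}}\ \sum_xp(x)\Tr[P^x\rho^x].
\]
Since the $P^x$ are positive and sum to $\one$,
\begin{equation}\label{eq:bound}
p(x)\rho^x\le Z\ \text{ for all }x\quad\Longrightarrow\quad\pg(\mE)\le\Tr Z.
\end{equation}

In all three lemmas below, $\mN:\sL(\sH_A)\to\sL(\sH_B)$ and $\mN':\sL(\sH_A)\to\sL(\sH_{B'})$ are channels, to be thought of as the evolutions up to an earlier and a later time. We write $\mN\succeq\mN'$ if
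\[
\pg(\mN(\mE))\ge\pg(\mN'(\mE))\quad\text{for every ensemble }\mE.
\]
This certainly holds if $\mN'=\mC\circ\mN$ for a channel $\mC$, because $\mC$ followed by a measurement is a measurement. We refer to this fact as \textit{data processing}.

\begin{definition}[\cite{BD}]
A dynamical mapping is \emph{information decreasing} if $\mN^i\succeq\mN^{i+1}$ for all $i\ge0$.
\end{definition}

Let $d:=\dim\sH_{B'}$, choose any orthonormal basis $\ket0,\dots,\ket{d-1}$ of $\sH_{B'}$, and let $\sH_R$ be a copy of $\sH_{B'}$. With $\ket\Gamma:=\sum_k\ket k\otimes\ket k$, define a linear functional on $\sL(\sH_R\otimes\sH_A)$ by
\[
s(H):=\bra\Gamma(\id\otimes\mN')(H)\ket\Gamma.
\]
It records the matrix elements of the later output:
\begin{equation}\label{eq:s}
s(\ket k\bra l\otimes X)=\bra k\mN'(X)\ket l.
\end{equation}

\begin{lemma}\label{lem:ext}
Suppose that, for every state $H$ on $\sH_R\otimes\sH_A$ and every Hermitian $Y$ on $\sH_B$,
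\begin{equation}\label{eq:hyp}
(\id\otimes\mN)(H)\le\one\otimes Y\quad\Longrightarrow\quad s(H)\le\Tr Y.
\end{equation}
Then $\mN'=\mC\circ\mN$ for a channel $\mC:\sL(\sH_B)\to\sL(\sH_{B'})$.
\end{lemma}

\begin{proof}
We have $s(\one)=\Tr\mN'(\one)=\Tr\mN(\one)$, so neither inequality in~\eqref{eq:hyp} is affected by the substitution
\begin{equation}\label{eq:shift}
(H,Y)\mapsto t\,\bigl(H+c\one,\ Y+c\,\mN(\one)\bigr),\qquad c,t>0.
\end{equation}
Any Hermitian $H$ can be made into a state in this way. Hence~\eqref{eq:hyp} holds for all Hermitian $H$.

For Hermitian $H$ and $Y$, set
\[
f\bigl(\one\otimes Y-(\id\otimes\mN)(H)\bigr):=\Tr Y-s(H).
\]
By~\eqref{eq:hyp}, the value is nonnegative whenever the argument is. Applied to $\pm(H,Y)$, this shows that the value vanishes whenever the argument does. Thus $f$ is a well-defined positive linear functional on a real space of Hermitian operators containing $\one$.

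Since $W\le\lambda_{\max}(W)\one$, we have $f(W)\le f(\one)\lambda_{\max}(W)$ on that space, where $\lambda_{\max}$ is the largest eigenvalue. The right-hand side is subadditive and positively homogeneous. By the Hahn--Banach theorem, $f$ therefore extends to a functional $W\mapsto\Tr[JW]$, with $J$ Hermitian, that obeys the same bound for all Hermitian $W$ on $\sH_R\otimes\sH_B$. Taking $W\le0$ shows that $J\ge0$. By the definition of $f$,
\begin{align}
\Tr[J(\one\otimes Y)]&=\Tr Y,\label{eq:tp}\\
\Tr[J\,(\id\otimes\mN)(H)]&=s(H),\label{eq:fac}
\end{align}
for Hermitian $Y$ and $H$, and so by linearity for all $Y$ and $H$.

Define $\mC$ by
\[
\bra k\mC(Y)\ket l:=\Tr[J(\ket k\bra l\otimes Y)].
\]
It is completely positive: if $J=\sum_j\ket{v_j}\bra{v_j}$ and $\ket{v_j}=\sum_k\ket k\otimes\ket{v_{jk}}$, then $\mC(Y)=\sum_jK_jYK_j^\dag$ with $K_j=\sum_k\ket k\bra{v_{jk}}$. It preserves the trace by~\eqref{eq:tp}. Finally, Eq.~\eqref{eq:fac} with $H=\ket k\bra l\otimes X$, together with~\eqref{eq:s}, gives $\mC(\mN(X))=\mN'(X)$.
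\end{proof}

\section{The semiclassical case}\label{sec:semi}

A dynamical mapping is \textit{semiclassical} if, for each $i\ge1$, the output states of $\mN^i$ commute with one another.

\begin{proposition}[Semiclassical case~\cite{BD}]\label{prop:semi}
For finite-dimensional semiclassical dynamical mappings, being divisible and being information decreasing are equivalent.
\end{proposition}

It suffices to apply the next lemma at each time-step.

\begin{lemma}\label{lem:semi}
If the output states of $\mN'$ commute, then $\mN\succeq\mN'$ if and only if $\mN'=\mC\circ\mN$ for a channel $\mC$.
\end{lemma}

\begin{proof}
One direction is data processing. For the other, choose the basis $\{\ket k\}_k$ to diagonalize all outputs of $\mN'$, and let $\rho$ be a state with $(\id\otimes\mN)(\rho)\le\one\otimes Y$. Its diagonal blocks
\[
p(k)\rho^k:=(\bra k\otimes\one)\,\rho\,(\ket k\otimes\one)
\]
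form an ensemble $\mE$ (with $\rho^k$ arbitrary if $p(k)=0$), and $p(k)\mN(\rho^k)\le Y$ for all $k$. By~\eqref{eq:s}, the other blocks do not contribute to $s(\rho)$. Using~\eqref{eq:bound} in the last step,
\begin{align*}
s(\rho)&=\sum_kp(k)\bra k\mN'(\rho^k)\ket k\\
&\le\pg(\mN'(\mE))\le\pg(\mN(\mE))\le\Tr Y.
\end{align*}
Lemma~\ref{lem:ext} now provides $\mC$.
\end{proof}

\subsection{The fully classical case}

For classical systems, ensembles consist of probability distributions and POVMs become decision rules.

\begin{corollary}[Classical case~\cite{BD}]
Let $p_i(y|x)$, $i\ge0$, be stochastic matrices on finite alphabets, with a common input alphabet and with $p_0$ the identity. This sequence is information decreasing if and only if, for every initial distribution $q$, some Markov chain $(X_i)_{i\ge0}$ satisfies $\Pr(X_i=y,X_0=x)=p_i(y|x)q(x)$ for all $i,x,y$.
\end{corollary}

\begin{proof}
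Regard $p_i$ as the channel
\[
\rho\mapsto\sum_{x,y}p_i(y|x)\bra x\rho\ket x\,\ket y\bra y.
\]
Only the diagonal entries of states and POVMs enter the guessing probabilities, so the classical and quantum comparisons agree. If the sequence is information decreasing, Lemma~\ref{lem:semi} gives intermediate channels $\mC^{i+1}$. The stochastic matrices $T_{i+1}(z|y):=\bra z\mC^{i+1}(\ket y\bra y)\ket z$ satisfy $p_{i+1}=T_{i+1}p_i$ and define the chain.

Conversely, take $q$ with full support. The transition matrices of the chain, chosen arbitrarily at values of probability zero, satisfy $p_{i+1}=T_{i+1}p_i$, and data processing applies.
\end{proof}

\section{The quantum case}\label{sec:quantum}

For non-commuting outputs, the off-diagonal blocks of $\rho$ matter as well. The observer can reach them by keeping the system $R$.

\begin{definition}[\cite{BD}]
A dynamical mapping is \emph{completely information decreasing} if
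\[
\id_{S'}\otimes\mN^i\succeq\id_{S'}\otimes\mN^{i+1}
\]
for all $i\ge0$ and all auxiliary systems $S'$.
\end{definition}

\begin{proposition}[Quantum case~\cite{BD}]\label{prop:quantum}
For finite-dimensional dynamical mappings, being divisible and being completely information decreasing are equivalent.
\end{proposition}

If the mapping is divisible, data processing applies to $\id_{S'}\otimes\mC^{i+1}$ for every $S'$. For the converse, one auxiliary system per time-step is enough.

\begin{lemma}\label{lem:quantum}
With $\sH_R\cong\sH_{B'}$, one has $\id_R\otimes\mN\succeq\id_R\otimes\mN'$ if and only if $\mN'=\mC\circ\mN$ for a channel $\mC$.
\end{lemma}

\begin{proof}
Again we need only derive~\eqref{eq:hyp} from the ordering. For $x=(a,b)\in\{0,\dots,d-1\}^2$, let
\[
U_x\ket k:=e^{2\pi\mathrm{i}bk/d}\,\ket{k+a\bmod d},
\]
acting on $\sH_R$ and trivially on any other factor. These unitaries satisfy $\Tr_R[U_x^\dag U_y]=d\,\delta_{xy}$, so the $d^2$ vectors $U_x\ket\Gamma/\sqrt d$ form an orthonormal basis of $\sH_R\otimes\sH_{B'}$, the Bell basis.

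Let $\rho$ be a state with $(\id\otimes\mN)(\rho)\le\one\otimes Y$, and take
\[
\mE:=\{d^{-2};\,U_x\rho\,U_x^\dag\}_x.
\]
Conjugation by $U_x$ commutes with both extended channels. After $\id\otimes\mN'$, a measurement in the Bell basis therefore returns the correct $x$ with probability $s(\rho)/d$. After $\id\otimes\mN$, every state of the ensemble is at most $U_x(\one\otimes Y)U_x^\dag=\one\otimes Y$, so~\eqref{eq:bound} applies with $Z=d^{-2}\,\one\otimes Y$. Hence
\begin{equation}\label{eq:chain}
\begin{split}
\frac{s(\rho)}{d}&\le\pg\bigl((\id\otimes\mN')(\mE)\bigr)\\
&\le\pg\bigl((\id\otimes\mN)(\mE)\bigr)\le\frac{\Tr Y}{d},
\end{split}
\end{equation}
and Lemma~\ref{lem:ext} provides $\mC$.
\end{proof}

This completes the proof of the theorem. The same argument recovers the known fact~\cite{B12,BD} that memory effects can be detected with separable inputs.

\begin{corollary}
A finite-dimensional dynamical mapping fails to be divisible if and only if, for some $i$ and some bipartite ensemble $\mE$,
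\[
\pg\bigl((\id\otimes\mN^{i+1})(\mE)\bigr)>\pg\bigl((\id\otimes\mN^i)(\mE)\bigr).
\]
One can take an auxiliary system of dimension $d=\dim\sH_{i+1}$ and an ensemble of $d^2$ equiprobable separable states.
\end{corollary}

\begin{proof}
The first claim restates Proposition~\ref{prop:quantum}. For the second, at a step with no intermediate channel, Lemma~\ref{lem:ext} gives a pair $(\rho,Y)$ violating~\eqref{eq:hyp}. By~\eqref{eq:shift} with large $c$, the state $\rho$ can be taken arbitrarily close to the maximally mixed state, which has a neighbourhood of separable states~\cite{ZHSL}. All the states $U_x\rho\,U_x^\dag$ are then separable. The outer inequalities of~\eqref{eq:chain} still hold, while $s(\rho)>\Tr Y$, so the middle one fails.
\end{proof}

\section{Discussion}\label{sec:disc}

Propositions~\ref{prop:semi} and~\ref{prop:quantum} are the two main results of Ref.~\cite{BD}, with the same hypotheses, and Lemma~\ref{lem:quantum} uses the same auxiliary dimension. The original argument rests on a measurement-simulation theorem~\cite{BDS}; a full proof of that theorem, by separation of convex sets of operator tuples, is given in Ref.~\cite{B16b}. It continues with a teleportation protocol involving a second auxiliary system. Neither stage occurs above.

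The closest earlier proof, and the simplest we know, is that of Jen\v{c}ov\'a (Proposition~2 and Theorem~1 of Ref.~\cite{Jencova}). The ensemble in Lemma~\ref{lem:quantum}, which comes from dense coding~\cite{BW}, is the one she uses. Her proof develops the dual of the diamond norm, identifies it with a guessing probability, and applies the minimax theorem. It also yields an approximate version of the theorem, which we do not address, so the fair comparison is with her argument cut down to the exact case.

Even then, two steps remain. One separates $\mN'$ from the compact convex set of all maps $\mC\circ\mN$. The other shows that every POVM on the earlier output performs as some channel does: its elements are conjugated and summed, a partial trace of the sum is computed, and the success probability is rewritten in terms of the resulting channel.

In the present proof, the first step becomes the extension of a positive functional from a subspace, for which no compactness or closedness has to be checked. We do not avoid convex duality, but we use it once. The second step disappears. The reason is that trace preservation is placed in the domain of $f$, through the operators $\one\otimes Y$. These commute with every unitary on $R$, so the operator that bounds one state of the ensemble bounds them all. No measurement on the earlier output is ever constructed or transformed, and no optimization over channels appears.

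The remaining ingredients have the following sources. The bound~\eqref{eq:bound} is the easy half of the duality of Holevo~\cite{Holevo} and of Yuen, Kennedy, and Lax~\cite{YKL}. Shifting and rescaling Hermitian operators into states was used in this context by Chefles~\cite{Chefles}. The extension of $f$ is Krein's theorem with its usual proof, and the passage from $J$ to Kraus operators is Choi's~\cite{Choi}. Obtaining a completely positive map by extending a scalar functional is the method of Smith and Ward for Arveson's extension theorem; see Refs.~\cite{Paulsen,AG}. Heinosaari \textit{et al.}~\cite{HJRW} treat completely positive and trace-preserving extensions by Hahn--Banach and semidefinite programming arguments. Finally, the least $\Tr Y$ allowed by the premise of~\eqref{eq:hyp} is $2^{-H_{\min}(R|B)}$ by definition. The statement of Lemma~\ref{lem:ext} is therefore a form of the known min-entropy criterion for the existence of $\mC$~\cite{Jencova,Gour,B18}. Keeping it as an implication between inequalities is what allows both Lemma~\ref{lem:semi} and Lemma~\ref{lem:quantum} to follow from~\eqref{eq:bound} in a few lines.

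\end{document}
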